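# Conditional Score Learning for Sparse Diffusion Networks at Any Sampling Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the directed interaction graph of $d$ coupled stochastic differential equations from one trajectory recorded at a fixed interval $\tau$. Existing high-dimensional guarantees require $\tau$ to be small. We remove this requirement for sparse networks with bounded pairwise potentials. At every $\tau$, a polynomial-time algorithm estimates all parameters to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log d)$ snapshots, and this order is optimal. No reversibility, stationarity, mixing or incoherence is assumed. The method matches the conditional score of the transition kernel only on transitions in which one coordinate moves unusually far. On these transitions, indirect effects average out, and the score reveals the direct drift with an error that does not grow with the dimension. The remaining bias is removed by a contraction. The constant in the sample size is very large.

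## I. Introduction

Networks of interacting stochastic units model coupled oscillators, spin systems and competing learning agents. A basic task is to infer which units act directly on which, using measurements taken at a rate that the observer cannot choose.

The standard approach regresses the increments of each node on the current state. Bento, Ibrahimi and Montanari [1] proved that an observation time logarithmic in the number of nodes suffices for sparse linear networks, provided the sampling rate is high enough. Later work treats nonlinear drifts, from a continuous record [2] or with a discretization error that vanishes as the sampling interval shrinks [3].

However, at a fixed interval each node responds to all of its ancestors between two snapshots. Regression then confuses indirect influence with direct influence, and a longer record does not remove the error.

Several lines of work address fixed intervals. Subsampled linear autoregressions are identifiable under non-Gaussian noise and further conditions [4], [5]. Convergence rates are known for scalar diffusions [6] and for reversible diffusions in fixed dimension [7], [8]. For more general models, [9] proves consistency up to equality of transition kernels. Quantum Hamiltonians can be learned with logarithmic dependence on the system size from evolutions of constant duration, where the time resolution is small relative to the interaction strength [10], [11]. To our knowledge, it has remained open whether a nonlinear, nonreversible diffusion network can be learned efficiently from logarithmically many snapshots at an arbitrary interval.

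We answer this question for bounded pairwise potentials. Our starting point is the work of Chen, Banerjee and Tarokh [12] on change detection. They learn the conditional score
$$\nabla_y\log p(y|x)$$
from consecutive pairs, without evaluating the kernel. For a sampled diffusion this score is not the drift. We show that its $i$th component, tested against smooth functions, approaches an explicit Gaussian term plus the force on node $i$ when that node makes a large move.

The contributions are:

- A dimension-free bound on the bias of conditional score matching on large moves, valid at every interval.
- A curvature bound for the score matching loss along a single trajectory, without mixing.
- A polynomial-time estimator whose sample size is optimal in the dimension and the accuracy.

Several tools are borrowed. Weighted score matching is due to Hyvärinen [13], [14]. Our change of measure extends a classical formula for scalar diffusions [15]. The use of fast paths resembles the high-velocity method in inverse scattering [16]. The estimator combines martingale estimating functions [17], iterated bias correction by simulation [18] and the Dantzig selector [19].

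Section II recalls the conditional score, and Section III states the model. Section IV gives the algorithm and the main theorem, which is proved in Sections V–VII. Section VIII gives examples.

## II. Conditional Score Definition and Properties

Let $p(y|x)$ be a smooth conditional density, and let $\psi(y,x)$ be a model for $\partial_{y_i}\log p(y|x)$. For a weight $w\ge0$ with compact support in $y_i$, the weighted conditional Hyvärinen score is
$$S_H(y,x;\psi)\triangleq \tfrac12w\psi^2+\partial_{y_i}(w\psi).$$
By integration by parts, its conditional mean equals a weighted conditional Fisher divergence, up to a term that does not involve $\psi$.

For a linear model $\psi=\psi_0+\theta_i\cdot\phi$, the gradient of $S_H$ in $\theta_i$ is $H=w\psi\phi+\partial_{y_i}(w\phi)$, and
$$\mathbb E[H\mid X=x]=\mathbb E\big[w\phi\,(\psi-\partial_{y_i}\log p)\mid X=x\big].$$
The model therefore needs to be accurate only on the support of $w$. The identity also holds separately for each $x$, so the chain need not be in equilibrium. These observations motivate the algorithm. The proofs will work directly with $H$.

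## III. Network Model Formulation

Let $W_1,\dots,W_d$ be independent standard Brownian motions, with $d\ge2$. The state $X(t)\in\mathbb R^d$ solves
$$dX_i=\big(-\gamma X_i+\omega_i+\partial_iU_i(X)\big)\,dt+dW_i,\tag{1}$$
$$U_i(x)=\alpha_i\cdot\Psi(x_i)+\sum_{j\ne i}\beta_{ij}\cdot\Phi(x_i,x_j).$$
The rate $\gamma\ge0$ and the features $\Psi:\mathbb R\to\mathbb R^{K_1}$ and $\Phi:\mathbb R^2\to\mathbb R^{K_2}$ are known. There is an edge $j\to i$ when $\beta_{ij}\ne0$. Each node has its own potential, so the process is in general not reversible.

Write $\beta_i=(\beta_{ij})_{j\ne i}$, $\theta_i=(\omega_i,\alpha_i,\beta_i)$ and $\|\theta\|\triangleq\max_i\|\theta_i\|_1$. The true parameter $\theta^*$ lies in
$$\Theta\triangleq\{\theta:\ \|\theta\|\le\lambda,\ \text{each }\beta_i\text{ has at most }s\text{ nonzero entries}\},$$
where $\lambda>0$ and $s\ge1$ are arbitrary known constants. Out-degrees are unrestricted.

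We observe $Y_n=X(n\tau)$ for $0\le n\le N$, where $\tau>0$ is arbitrary. The initial state is arbitrary if $\gamma=0$, and satisfies $\|Y_0\|_\infty\le d$ if $\gamma>0$. Let $\mathcal E\triangleq\gamma\,x\cdot\nabla$.

**Assumption III.1 (Bounded Potentials).**

(a) Either $\gamma>0$, or $\gamma=0$ and the features are $2\pi$-periodic in each argument.

(b) The features are bounded and $C^4$. They remain bounded after applying any composition of at most four of the operators $\partial_1,\partial_2,\mathcal E$.

(c) The components of $(1,\Psi')$ are linearly independent. No nontrivial combination of the components of $\partial_1\Phi$ depends on the first argument alone.

*Remark.* Part (c) ensures that different parameters give different drifts. Section VIII shows that boundedness cannot be dropped.

Throughout, $c$ and $C$ denote positive constants that depend only on $(\gamma,\tau,\lambda,s,\Psi,\Phi)$. Constants written $c_R$ and $C_R$ may also depend on a tuning parameter $R\ge1$. No constant depends on $d$ or on a starting state.

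### A. Optimal Sample Size

**Proposition III.2.** Let $d\ge9$ and $\varepsilon\le\lambda/3$. If an estimator satisfies $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $1/2$ for all $\theta^*\in\Theta$, then $N\ge c\,\varepsilon^{-2}\log d$.

*Proof.* For $j=2,\dots,d$, set the first entry of $\beta_{1j}$ to $3\varepsilon$ and all other parameters to zero. These $d-1$ parameters are $6\varepsilon$ apart. By Girsanov's theorem, each path law has Kullback–Leibler divergence at most $CN\varepsilon^2$ from the law at $\theta=0$. Fano's inequality gives $CN\varepsilon^2\ge\frac12\log(d-1)-\log2\ge\frac16\log(d-1)$. ∎

## IV. Score-Based Network Learning at a Fixed Interval

### A. Score Matching on Large Moves

Put
$$a=e^{-\gamma\tau},\qquad m=\int_0^\tau e^{-\gamma t}dt,\qquad v=\int_0^\tau e^{-2\gamma t}dt,$$
and let $\nu$ be the $\mathcal N(0,v)$ density. Fix a node $i$. For a transition $(x,y)$, define the innovation $\zeta=y_i-ax_i$ and the feature vector
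$$\phi(y)=\Big(\tfrac mv,\ \Psi'(y_i),\ \big(\partial_1\Phi(y_i,y_j)\big)_{j\ne i}\Big).$$
Our score model is
$$\psi=-\zeta/v+\theta_i\cdot\phi(y)=-\frac{\zeta-\omega_im}{v}+\partial_iU_i(y).$$

Let $\chi:\mathbb R\to[0,1]$ be a fixed $C^2$ function that equals one on $[-\rho,\rho]$ and vanishes outside $[-\rho-1,\rho+1]$. The constant $\rho$ is specified in Section VI and does not depend on $R$. We use the weight $w=\chi(\zeta-R)/\nu(\zeta)$. The gradient of the Hyvärinen score is then
$$H(x,y;\theta_i)=\frac{\chi(\zeta-R)\big[(\theta_i\cdot\phi)\phi+\partial_i\phi\big]+\chi'(\zeta-R)\,\phi}{\nu(\zeta)}.\tag{2}$$

The large move must end where the features are informative. We therefore keep only transitions preceded by a large move in the opposite direction. With $\zeta_n=Y_{n,i}-aY_{n-1,i}$, let
$$\mathcal T_i\triangleq\{2\le n\le N:\ |\zeta_{n-1}+R/a|\le1\}.$$
Membership of $n$ in $\mathcal T_i$ is known at time $n-1$. Define the affine map
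$$\widehat H_i(\theta_i)\triangleq\frac{\sum_{n\in\mathcal T_i}H(Y_{n-1},Y_n;\theta_i)}{\sum_{n\in\mathcal T_i}w(\zeta_n)}.$$

### B. Bias-Corrected Procedure

Let $\mathbb E_{\theta,x}$ denote expectation over one transition $Y$ of (1) from $x$. If $\theta$ were the truth, $\widehat H_i(\theta_i)$ would be close to
$$B_i(\theta)\triangleq\frac{\sum_{n\in\mathcal T_i}\mathbb E_{\theta,Y_{n-1}}H(Y_{n-1},Y;\theta_i)}{\sum_{n\in\mathcal T_i}\mathbb E_{\theta,Y_{n-1}}w}.$$

The procedure uses a constant $\kappa>0$. Start from $\theta^0=0$ and put $e_\ell=2^{-\ell}\lambda$. While $e_\ell>\varepsilon$, do the following for each node $i$.

1. By simulation, compute $\widetilde B_i$ with $\|\widetilde B_i-B_i(\theta^\ell)\|_\infty\le\kappa e_\ell/12$.
2. Let $\theta_i^{\ell+1}$ solve the linear program
$$\min_{\theta_i}\ \|\beta_i\|_1\quad\text{subject to}\quad\|\widehat H_i(\theta_i)-\widetilde B_i\|_\infty\le\kappa e_\ell/4.\tag{3}$$

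The output $\hat\theta$ is the last iterate. If a denominator vanishes, a program is infeasible, or an iterate has norm above $2\lambda$, the output is zero.

**Theorem IV.1 (Learning at Any Interval).** Under Assumption III.1, there are constants $\rho,R,\kappa,C_0$, depending only on $(\gamma,\tau,\lambda,s,\Psi,\Phi)$, with the following property. Let $\theta^*\in\Theta$, $0<\varepsilon<\lambda$ and $0<\delta<1/2$. If
$$N\ge C_0\,\varepsilon^{-2}\log(d/\delta),$$
then $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $1-\delta$. The running time is at most $C_0$ times a polynomial in $(d,N,1/\varepsilon)$ of absolute degree, counting feature evaluations and Gaussian draws at unit cost.

In particular, if every edge has $\|\beta^*_{ij}\|_1>2\varepsilon$, then keeping the pairs with $\|\hat\beta_{ij}\|_1>\varepsilon$ recovers the directed graph exactly.

## V. Analysis of the Bias

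In this section, we show that $B_i$ is small and varies slowly when $R$ is large. Fix a node $i$, a state $x$, and a parameter with $\|\theta\|\le2\lambda+1$. Sparsity is not needed here.

For $F:\mathbb R^d\to\mathbb R$, let
$$\langle F\rangle_k\triangleq\sum_{r+l\le k}\ \sum_{j_1,\dots,j_l}\sup\big|\partial_{j_1}\cdots\partial_{j_l}\mathcal E^rF\big|.$$
The product rule and the identity $\mathcal E\partial_j=\partial_j(\mathcal E-\gamma)$ give
$$\langle FG\rangle_k\le C\langle F\rangle_k\langle G\rangle_k,\qquad \langle\mathcal EF\rangle_k+\sum_j\langle\partial_jF\rangle_k\le C\langle F\rangle_{k+1}$$
for $k\le3$. Write $U=U_i$ and define
$$f_k=\omega_k+\partial_kU_k-\partial_kU,\qquad \widetilde L=\tfrac12\Delta-\mathcal E+\sum_kf_k\partial_k,\qquad V=\widetilde LU+\tfrac12|\nabla U|^2.$$
Note that $f_i=\omega_i$ is constant. By Assumption III.1(b),
$$\langle U\rangle_4,\ \ \max_k\langle f_k\rangle_3,\ \ \langle V\rangle_2,\ \ \langle g\rangle_3\ \le\ C\tag{4}$$
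for every component $g$ of $\phi$.

### A. Removing the Incoming Edges

Let $\widetilde X$ solve $d\widetilde X_k=(-\gamma\widetilde X_k+f_k(\widetilde X))dt+dW_k$ from $x$. In this process, node $i$ has no incoming edges. Put
$$q(t)=e^{-\gamma(\tau-t)}/v,\qquad \xi=\int_0^\tau e^{-\gamma(\tau-t)}dW_i\sim\mathcal N(0,v).$$
Let $Z$ be the same process with an added push on node $i$:
$$dZ_k=\big(-\gamma Z_k+f_k(Z)+\mathbf 1_{\{k=i\}}(R-\omega_im)\,q(t)\big)dt+dW_k,\qquad Z(0)=x.\tag{5}$$
Then $Z_i(\tau)=ax_i+R+\xi$.

**Lemma V.1 (Change of Measure).** On $[0,\tau]$, the law of $X$ has a density in $[c,C]$ with respect to the law of $\widetilde X$. Moreover, for bounded $F$ and bounded, compactly supported $\chi_0$,
$$\mathbb E_{\theta,x}\Big[\frac{\chi_0(\zeta-R)}{\nu(\zeta)}F(Y)\Big]=A\,\mathbb E\Big[\frac{\chi_0(\xi)}{\nu(\xi)}F(Z(\tau))\,M\Big],\tag{6}$$
where $A=\exp\big(\omega_imR/v-\omega_i^2m^2/(2v)\big)$ and
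$$M=\exp\Big(\omega_im\xi/v+U(Z(\tau))-U(x)-\int_0^\tau V(Z(t))\,dt\Big).$$

*Proof.* The drift of $X$ is that of $\widetilde X$ plus $\nabla U$. By Girsanov's theorem and Itô's formula, the density is
$$\exp\Big(\int_0^\tau\nabla U\cdot dW-\tfrac12\int_0^\tau|\nabla U|^2dt\Big)=\exp\Big(U(\widetilde X(\tau))-U(x)-\int_0^\tau V(\widetilde X)\,dt\Big).$$
It lies in $[c,C]$ by (4).

The process $Z$ is obtained from $\widetilde X$ by adding $(R-\omega_im)\int_0^t q$ to $W_i(t)$. By the Cameron–Martin formula, this shift is compensated by the factor $\nu(\xi+R-\omega_im)/\nu(\xi)$. Since $\nu(\xi+R-\omega_im)/\nu(\xi+R)=Ae^{\omega_im\xi/v}$, we obtain (6). ∎

The factor $A$ does not depend on $x$, and $c_R\le A\le C_R$. When $\xi$ is in the support of $\chi$, both $M$ and $\nu(\xi)$ lie in $[c,C]$. Hence
$$cA\le\mathbb E_{\theta,x}w\le CA.\tag{7}$$

### B. Averaging Along a Fast Coordinate

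Let $h(t)=\int_0^te^{-\gamma(t-r)}q(r)\,dr$, so that $h(0)=0$ and $h(\tau)=1$.

**Lemma V.2 (Averaging).** For all $t\le\tau$,
$$\mathbb E\Big|\int_0^th(r)\,\partial_iF(Z(r))\,dr\Big|\le\frac{C\langle F\rangle_2}{R}.$$

*Proof.* Itô's formula applied to $(h/q)F(Z)$ gives
$$R\int_0^th\,\partial_iF\,dr=\frac{h(t)}{q(t)}F(Z(t))-\int_0^t\Big[\Big(\frac hq\Big)'F+\frac hq\widetilde LF-\omega_im\,h\,\partial_iF\Big]dr-\int_0^t\frac hq\nabla F\cdot dW.$$
The first two terms on the right are bounded by $C\langle F\rangle_2$. The last obeys the same bound in $L^2$, because $|\nabla F|\le\langle F\rangle_1$. ∎

### C. Dimension-Free Bound on the Bias

**Theorem V.3 (Small and Slowly Varying Bias).** For any data with $\mathcal T_i\neq\emptyset$, and any $\|\theta\|,\|\theta'\|\le2\lambda$,
$$\|B_i(\theta)\|_\infty\le\frac CR,\qquad\|B_i(\theta)-B_i(\theta')\|_\infty\le\frac{C}{\sqrt R}\,\|\theta-\theta'\|.$$

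*Proof.* We prove the first bound on the larger ball $\|\theta\|\le2\lambda+1$.

The Gaussian process $W_i(t)-\xi\int_0^tq$ is uncorrelated with $\xi$, and hence independent of it. Let a dot denote differentiation in $\xi$, with this process and the other Brownian motions held fixed. The noise in (5) is additive, so $Z$ is pathwise differentiable. We have $\dot Z_i=h$, and for $j\ne i$,
$$\dot Z_j(t)=\int_0^t\Big(-\gamma\dot Z_j+\sum_{k\ne i}\partial_kf_j\,\dot Z_k\Big)dr+\int_0^th\,\partial_if_j\,dr.$$
By (4) and Grönwall's inequality, $|\dot Z_j|\le C$ on every path. Taking expectations and applying Lemma V.2 to the last integral gives
$$\max_{j\ne i}\mathbb E|\dot Z_j(t)|\le C\int_0^t\max_{j\ne i}\mathbb E|\dot Z_j(r)|\,dr+\frac CR.$$
Therefore
$$\max_{j\ne i}\mathbb E|\dot Z_j(t)|\le C/R,\qquad t\le\tau.\tag{8}$$

Let $g$ be a component of $\phi$, and put $G=g(Z(\tau))M$. Since $h(\tau)=1$ and $\theta_i\cdot\phi=\omega_im/v+\partial_iU$,
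$$\dot G=M\big[\partial_ig+(\theta_i\cdot\phi)g\big]+MD,$$
$$D=\sum_{j\ne i}(\partial_jg+g\,\partial_jU)\dot Z_j(\tau)-g\int_0^\tau\Big(h\,\partial_iV+\sum_{j\ne i}\partial_jV\,\dot Z_j\Big)dt.$$
Functions outside the time integral are evaluated at $Z(\tau)$. By (4), (8) and Lemma V.2 applied to $V$, we have $\mathbb E|D|\le C/R$.

The derivative of $\chi(\xi)G$ integrates to zero over $\xi\in\mathbb R$, so
$$\mathbb E\big[(\chi'(\xi)G+\chi(\xi)\dot G)/\nu(\xi)\big]=0.$$
Combining this with (2) and (6), the component of $\mathbb E_{\theta,x}H$ indexed by $g$ equals
$$-A\,\mathbb E\big[\chi(\xi)MD/\nu(\xi)\big].$$
Its absolute value is at most $CA/R$. Summing over $\mathcal T_i$ and using (7) proves the first bound.

For the second bound, take a direction $u$ with $\|u\|\le1$. Let primes on $Z$ denote derivatives along the line $\theta+zu$, $|z|\le1$, with all Brownian motions held fixed. The function $f_k$ is linear in the parameter. Write $f_k^u$ for its value at $u$, and $\omega_i^u$ for the corresponding entry of $u$. Then
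$$\tfrac{d}{dt}Z_k'=-\gamma Z_k'+\nabla f_k\cdot Z'+f_k^u-\mathbf 1_{\{k=i\}}\omega^u_im\,q,$$
$$\tfrac{d}{dt}Z_k''=-\gamma Z_k''+\nabla f_k\cdot Z''+2\nabla f_k^u\cdot Z'+\nabla^2f_k[Z',Z'],$$
with zero initial values. The push $Rq$ has disappeared from these equations. By (4) and Grönwall's inequality, $\|Z'\|_\infty$ and $\|Z''\|_\infty$ are at most $C$ on every path.

The functions $U$ and $V$ are linear and quadratic in $z$, with coefficients bounded in $\langle\cdot\rangle_2$. Also, $\xi$ does not depend on $z$. Thus (6) shows that $A^{-1}\mathbb E_{\theta,x}w$ and each component of $A^{-1}\mathbb E_{\theta,x}H$ are bounded by $C$ along the line, together with their first two derivatives.

The factor $A$ cancels in $B_i$. By (7), each component $b(z)$ of $B_i(\theta+zu)$ therefore satisfies $|b''|\le C$, as well as $|b|\le C/R$. Taylor's formula with step $R^{-1/2}$ gives
$$|b'(0)|\le2\sqrt R\,\sup|b|+\frac{\sup|b''|}{2\sqrt R}\le\frac C{\sqrt R}.$$
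Integrating along the segment from $\theta$ to $\theta'$ completes the proof. ∎

## VI. Analysis of the Curvature

Theorem V.3 is useful only if the curvature of the loss stays bounded below as $R$ grows. We establish this now, under the true parameter.

### A. Good Starting States

If $\gamma>0$, call $x$ *good for* $(i,j)$ when $|ax_i+R|\le\rho_1$ and $|x_j|\le\rho_1$. If $\gamma=0$, call every state good.

**Lemma VI.1 (Selection).** There is a constant $\rho_1\le C$, independent of $\chi$, such that the following holds for $N\ge C_R\log(d/\delta)$. With probability at least $1-\delta/4$, for all $i\ne j$,
$$|\mathcal T_i|\ge c_RN,\qquad\#\{n\in\mathcal T_i:Y_{n-1}\text{ is good for }(i,j)\}\ge c\,|\mathcal T_i|.$$

*Proof.* Let $p_i=\mathbb P(|\omega_im+\xi+R/a|\le1)\ge c_R$. Under $\widetilde X$, the innovation of node $i$ is $\omega_im+\xi$. The innovation of node $j$ is within $C$ of a $\mathcal N(0,v)$ variable that is independent of $\xi$. Let $\mathcal F_n$ be the history up to $Y_n$. The first part of Lemma V.1 gives a constant $C_1\ge1$ with
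$$\mathbb P(n\in\mathcal T_i\mid\mathcal F_{n-2})\le Cp_i,$$
$$\mathbb P\big(n\in\mathcal T_i,\ |Y_{n-1,j}-aY_{n-2,j}|\le C_1\mid\mathcal F_{n-2}\big)\ge cp_i.\tag{9}$$

Suppose $\gamma>0$. Then $Y_{n,k}$ is within $C$ of $a^nY_{0,k}+O_{n,k}$, where $O_{n,k}=\sum_{l=1}^na^{n-l}\epsilon_{l,k}$ and the $\epsilon_{l,k}$ are independent $\mathcal N(0,v)$ variables. Young's inequality and a chi-square tail bound give
$$\sum_{n\le N}O_{n,k}^2\le\frac{2vN}{(1-a)^2}\qquad\text{for all }k,$$
with probability at least $1-de^{-N/8}$. On this event, for each $k$, at most $N/8$ indices have $|O_{n,k}|>4\sqrt v/(1-a)$. In addition, $|a^nY_{0,k}|\le1$ once $n\ge\log d/(\gamma\tau)$.

Hence there is $\rho_0\le C$ such that, for each pair $(i,j)$, at least $N/2$ indices $n$ have $|Y_{n-2,i}|,|Y_{n-2,j}|\le\rho_0$. Since
$$aY_{n-1,i}+R=a^2Y_{n-2,i}+a(\zeta_{n-1}+R/a),$$
the event in (9) makes $Y_{n-1}$ good at these indices, with $\rho_1=\rho_0+C_1$. For $\gamma=0$, this step is unnecessary and we take $\rho_1=0$.

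In both cases, the conditional probabilities of a good selected time sum to at least $cp_iN$. Those of a selected time sum to at most $Cp_iN$. The Azuma–Hoeffding inequality (Lemma VII.1) transfers both bounds to the counts, up to a factor of two, except with probability $Cd^2e^{-c_RN}$. ∎

### B. Lower Bound on the Curvature

Split a coefficient vector for node $i$ as $u=(u^0,u^\beta)$, where $u^\beta=(u_k)_{k\ne i}$ contains the pair coefficients. Define the cone
$$\mathcal C\triangleq\{u:\ \|u^\beta\|_1\le2s\|u^\beta\|_\infty\}.$$
By Assumption III.1(c) and finite dimensionality, there is $r_0\ge\pi$ such that, for all coefficient vectors $u^0$ and $\beta$,
$$\sup_{|z|\le r_0}\big|u^0\cdot(\tfrac mv,\Psi'(z))\big|\ge c\|u^0\|_1,\tag{10}$$
$$\sup_{|z_1|,|z_2|,|z_2'|\le r_0}\big|\beta\cdot(\partial_1\Phi(z_1,z_2)-\partial_1\Phi(z_1,z_2'))\big|\ge c\|\beta\|_\infty.\tag{11}$$
Indeed, the kernels of these seminorms decrease as $r_0$ grows and have trivial intersection. We now fix $\rho=r_0+\rho_1+1$.

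**Theorem VI.2 (Curvature).** For each $u\in\mathcal C$ there is $j\ne i$ such that every $x$ that is good for $(i,j)$ satisfies
$$\mathbb E_{\theta^*,x}\big[w\,(u\cdot\phi)^2\big]\ge cA\,\|u\|_1^2.$$

*Proof.* Normalize $\|u\|_1=1$ and put $F=u\cdot\phi$. Choose $j$ with $\|u_j\|_\infty=\|u^\beta\|_\infty$. Fix any values of the coordinates other than $i$ and $j$. By (10), (11) and the cone condition,
$$\max_{|y_i|,|y_j|\le r_0}|F(y)|\ge\max\big\{c\|u^\beta\|_\infty,\ c\|u^0\|_1-C\|u^\beta\|_1\big\}\ge c_1\tag{12}$$
for a constant $c_1>0$. Also,
$$|F(y)-F(y')|\le C|y_i-y_i'|+C\sum_{k\ne i}\|u_k\|_1|y_k-y_k'|.\tag{13}$$

We show that nodes $i$ and $j$ can reach a maximizer in (12) during a short final period, before the other nodes react. Let $t_0<\min(1,\tau)$ be a small constant. Split $\int_0^\tau e^{-\gamma(\tau-t)}dW_k=\xi_k^-+\xi_k^+$ at time $\tau-t_0$. Put
$$P_i=ax_i+R+\xi_i^-,\qquad P_k=e^{-\gamma t_0}Z_k(\tau-t_0)\quad(k\ne i).$$
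The vector $P$ is known at time $\tau-t_0$. Since the $f_k$ are bounded,
$$Z_i(\tau)=P_i+\xi_i^+,\qquad|Z_k(\tau)-P_k-\xi_k^+|\le Ct_0,\qquad|P_j-ax_j-\xi_j^-|\le C.$$

Choose measurably a maximizer $(y_i^*,y_j^*)$ in (12), with the other coordinates set to $P_k$. Because $x$ is good,
$$|y_i^*-ax_i-R|\le r_0+\rho_1,\qquad|y_j^*-ax_j|\le r_0+\rho_1.$$
When $\gamma=0$, we first translate the maximizer by periods so that this holds. Consider three events.

1. $|\xi_i^-|\le1$ and $|\xi_j^-|\le1$. This has probability at least $c$, and it places $(P_i,P_j)$ within $C$ of the maximizer.
2. $|P_k+\xi_k^+-y_k^*|\le t_0$ for $k=i,j$. On the first event, its conditional probability given the past is bounded below by a positive constant depending on $t_0$.
3. $\sum_{k\ne i,j}\|u_k\|_1|\xi_k^+|\le2\sqrt{t_0}$. This is independent of the first two events, and has probability at least $1/2$ by Markov's inequality.

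On their intersection, $|\xi|\le\rho$, so $\chi(\xi)=1$. By (13), also $|F(Z(\tau))|\ge c_1-C\sqrt{t_0}$. Fix $t_0$ so that this is at least $c_1/2$. Applying (6) to $F^2$ proves the theorem. ∎

## VII. Analysis of the Estimation Error

### A. Concentration Along the Trajectory

**Lemma VII.1 (Azuma–Hoeffding [20]).** If $D_1,\dots,D_N$ are martingale differences with $|D_n|\le K$, then $\mathbb P(|\sum_nD_n|\ge Nt)\le2\exp(-Nt^2/(2K^2))$.

Put $\Delta_N=\sqrt{\log(d/\delta)/N}$. The linear part of $\widehat H_i$ is the matrix
$$\widehat G_i=\frac{\sum_{n\in\mathcal T_i}w(\zeta_n)\,\phi(Y_n)\phi(Y_n)^{\top}}{\sum_{n\in\mathcal T_i}w(\zeta_n)}.$$

**Lemma VII.2.** There is a constant $\kappa>0$, independent of $R$, such that the following holds for $N\ge C_R\log(d/\delta)$. With probability at least $1-\delta/2$, for all $i$ and all $u\in\mathcal C$,
$$\|\widehat H_i(\theta_i^*)-B_i(\theta^*)\|_\infty\le C_R\Delta_N,\qquad u^{\top}\widehat G_iu\ge\kappa\|u\|_1^2.\tag{14}$$

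*Proof.* The weight $w$ and all entries of $H(\cdot,\cdot;\theta_i^*)$ and $w\phi\phi^\top$ are bounded by $C_R$. Over all nodes, there are at most $Cd^3$ such quantities. The event $\{n\in\mathcal T_i\}$ belongs to $\mathcal F_{n-1}$. By Lemma VII.1 and a union bound, with probability at least $1-\delta/4$, each sum over $\mathcal T_i$ is within $C_RN\Delta_N$ of the sum of its conditional means.

Work also on the event of Lemma VI.1. By (7), the conditional means of $w$ sum to at least $c_RN$. Thus each normalized entry is within $C_R\Delta_N$ of the corresponding ratio of summed conditional means. This gives the first bound.

Let $\overline G_i$ be that ratio for the matrix $\widehat G_i$. Theorem VI.2, Lemma VI.1 and (7) give
$$u^\top\overline G_iu\ge\frac{cA|\mathcal T_i|}{CA|\mathcal T_i|}\|u\|_1^2\triangleq2\kappa\|u\|_1^2.$$
Finally, $|u^\top(\widehat G_i-\overline G_i)u|\le C_R\Delta_N\|u\|_1^2\le\kappa\|u\|_1^2$. ∎

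### B. Proof of Theorem IV.1

Since $\kappa$ does not depend on $R$, we can fix $R$ so that the Lipschitz constant in Theorem V.3 is at most $\kappa/12$. Then choose $C_0$ so that Lemma VII.2 applies and $C_R\Delta_N\le\kappa\varepsilon/12$.

*Accuracy.* Suppose that (14) holds and that the simulations attain their stated accuracy. We show by induction that $\|\theta^\ell-\theta^*\|\le e_\ell$. This is true for $\ell=0$. Assume it for some $\ell$ with $e_\ell>\varepsilon$. Then $\|\theta^\ell\|\le2\lambda$, and
$$\|\widehat H_i(\theta_i^*)-\widetilde B_i\|_\infty\le C_R\Delta_N+\frac{\kappa}{12}\|\theta^\ell-\theta^*\|+\frac{\kappa e_\ell}{12}\le\frac{\kappa e_\ell}4.$$
Hence $\theta_i^*$ is feasible in (3), and $\|\beta_i^{\ell+1}\|_1\le\|\beta_i^*\|_1$.

Put $u=\theta_i^{\ell+1}-\theta_i^*$. By the triangle inequality, the $\ell_1$ mass of $u^\beta$ off the support of $\beta_i^*$ is at most its mass on that support. Therefore $u\in\mathcal C$. Since both points are feasible,
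$$\kappa\|u\|_1^2\le u^\top\widehat G_iu=u\cdot\big(\widehat H_i(\theta_i^{\ell+1})-\widehat H_i(\theta_i^*)\big)\le\|u\|_1\frac{\kappa e_\ell}2.$$
Thus $\|u\|_1\le e_{\ell+1}$, which closes the induction. The procedure stops after $L=\lceil\log_2(\lambda/\varepsilon)\rceil$ rounds, with error at most $\varepsilon$.

*Simulation.* The quantity $B_i(\theta^\ell)$ is a ratio of two expectations, with the starting point drawn uniformly from the $Y_{n-1}$, $n\in\mathcal T_i$. The numerator is bounded by $C_R$, and the denominator is at least $c_R$ by (7). It suffices to estimate both to accuracy $c_R\varepsilon$.

Freeze the forces $b_k=\omega_k+\partial_kU_k$ on a time grid of step $t_1$, and integrate the linear part and the noise exactly. Since $\langle b_k\rangle_2\le C$, Itô's formula gives
$$\mathbb E|b_k(X(t))-b_k(X(t'))|\le C|t-t'|^{1/2}$$
on $[0,\tau]$. Grönwall's inequality, applied to the largest mean coordinate error, bounds that error by $C\sqrt{t_1}$.

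The weight and each entry of $H$ are bounded by $C_R$ and are $C_R$-Lipschitz functions of at most two coordinates of $y$. Take $t_1=c_R\varepsilon^2$, and use $C_R\varepsilon^{-2}\log(dL/\delta)$ fresh runs per node and round. By Lemma VII.1, all simulations attain their accuracy except with probability $\delta/2$.

*Running time.* Each simulation step costs $O(d^2)$ operations. There are $dL$ linear programs, each with $O(d)$ variables and constraints. Rounding the coefficients of $\widehat H_i$ to precision $\Delta_N$ only changes $C_R$ in the proof of (14), so the programs can be solved in polynomial time. ∎

## VIII. Examples

### A. Directed Kuramoto Networks

Take $\gamma=0$, omit $\Psi$, and let $\Phi(z_1,z_2)=\cos(z_2-z_1)$. Then
$$dX_i=\Big(\omega_i+\sum_{j\ne i}\beta_{ij}\sin(X_j-X_i)\Big)dt+dW_i.$$
Theorem IV.1 recovers the natural frequencies and the signed, directed couplings, whether or not the network synchronizes. The phases must be recorded in $\mathbb R$. Modulo $2\pi$, adding $2\pi/\tau$ to every $\omega_i$ would leave the data unchanged.

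### B. Markov Random Fields from Thinned Langevin Dynamics

Take $\gamma>0$, $\Psi=\tanh$, $\Phi(z_1,z_2)=\tanh z_1\tanh z_2$, and symmetric $\beta$. Then (1) is the Langevin dynamics of a continuous Boltzmann machine. At any fixed interaction strength, $O(\varepsilon^{-2}\log d)$ thinned states of one run determine the parameters to accuracy $\varepsilon$, however slowly the chain mixes.

### C. Failure for Unbounded Potentials

Take $\gamma>0$, $d=2$, $\Phi(z_1,z_2)=z_1z_2$ and $\beta_{12}=-\beta_{21}=2\pi/\tau$, with all other parameters zero. The interaction rotates the plane once per interval, so the transition law is $\mathcal N(ax,vI)$. This is also the law for the empty graph, an instance of classical aliasing [21]. Only Assumption III.1(b) fails in this example.

## IX. Conclusion

Conditional score matching on large moves separates direct from indirect influence at every sampling interval. For sparse networks with bounded pairwise potentials, it gives a polynomial-time estimator with the optimal sample size $\Theta(\varepsilon^{-2}\log d)$.

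Optimality here refers to $d$ and $\varepsilon$. The method relies on rare transitions, and our proof gives a constant that is doubly exponential in $s$ and grows rapidly with $\lambda$ and $\tau$. The noise level and $\gamma$ are assumed known. Forces with unbounded potentials, such as an additive input $\tanh x_j$, are not covered. Improving the constant and treating such inputs remain open.
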